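\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,wasysym}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cc}{\text{\cent}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|||#1|||}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\lz}{\ell_0}
\newcommand{\lt}{\ell_{0,\tau}}
\newcommand{\lev}{\ell_0^{\leq k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Quantitative Biconjugate Theorem\\ for the $l_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $l_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
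Chancelier and De Lara proved that this function and the characteristic
functions of its level sets equal their biconjugates for the Capra coupling.
These biconjugates are suprema over infinitely many dual vectors.
In this paper, we strengthen both identities by finding how many dual vectors
are necessary and sufficient for a given accuracy.
For the Euclidean norm and $k\geq3$, recovering the $l_0$ pseudonorm within
$\eps$ on $k$-sparse vectors, down to components of relative size $\tau$, takes
$\binom{d}{k-1}\eps^{-(k-1)/2}\tau^{-(k-2)}$ dual vectors, up to a factor $C^k$.
We obtain the corresponding order for every $\ell_p$ norm with $1<p<\infty$.
For the Euclidean norm and small $\tau$, we also find the order of the number
of dual vectors needed to enclose the $k$-sparse vectors within distance $\tau$.
It changes regime at $k=3$.
As a corollary, we get polyhedral convex functions of optimal size that
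approximate the $l_0$ pseudonorm from below on the sphere.
\end{abstract}

\section{Introduction}

The \emph{$l_0$ pseudonorm} $\lz$ maps a vector of $\RR^d$ to the size of its
support. Fenchel duality says nothing useful about it, since its affine
minorants are constant. Chancelier and De Lara \cite{CD19,CD21} normalized the
primal argument of the scalar product by the Euclidean norm, which gives the
\emph{Capra} coupling $\cc$ (named Caprac in \cite{CD19}). Their main theorem
computes the conjugates of $\lz$ and of the characteristic functions of its
level sets $\lev$, and concludes that
\begin{equation}
\lz^{\cc\cc'}=\lz\;,\qquad \delta_{\lev}^{\cc\cc'}=\delta_{\lev}\;.
\label{eq:source}
\end{equation}
The second identity was later extended to strictly convex norms \cite{CD22a},
and Capra-convex sets were characterized in \cite{CDLR}. The first was extended
in \cite{CD22b} to nondecreasing functions of $\lz$, for norms that are
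orthant-strictly monotonic together with their duals. For the $\ell_p$ norms,
the dual vectors that attain the biconjugate at a given point are computed in
\cite{LCD}, where finite families of them are proposed as a source of lower
bounds for $\lz$. Such families drive the cutting plane method of \cite{RCDL}.
To our knowledge, it was not known how large they must be.

In this paper, we prove versions of both identities \eqref{eq:source} with
finitely many dual vectors, together with matching lower bounds on their number
(Theorems~\ref{th:function} and~\ref{th:level}). The identities
\eqref{eq:source} follow by passing to the limit. The exponent $(k-1)/2$ of the
accuracy is the one familiar from polytopal approximation \cite{Dudley,BI}.
What is specific to $\lz$ is the dependence on the dimension and on the
distance to the discontinuities.

We proceed in two stages. In Sect.~\ref{sec:partial}, we define partial
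biconjugates and give bounds for general norms; these already strengthen the
biconjugate identity of \cite{CD22b}. In Sect.~\ref{sec:main}, we prove the two
main theorems. Appendix~\ref{sec:appendix} contains the tools we need on
Young's inequality, grids, sign vectors and slabs.

\section{Partial biconjugates for the Capra coupling}
\label{sec:partial}

We fix notation in \S\ref{ssec:background}, define the two quantities under
study in \S\ref{ssec:numbers}, and treat general norms in \S\ref{ssec:general}.

\subsection{Background on Capra conjugacies}
\label{ssec:background}

We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_p$ for the
$\ell_p$ norm. For $K\subset\{1,\dots,d\}$, the complement of $K$ is $-K$, the
subspace of vectors supported in $K$ is $\RR^K$, and $x_K$ is the orthogonal
projection of $x$ onto $\RR^K$. We set $\lev=\{x\mid\lz(x)\leq k\}$. The
function $\delta_X$ equals $0$ on $X$ and $+\infty$ elsewhere.

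Let $\tnorm{\cdot}$ be a norm on $\RR^d$, called the \emph{source norm}, with
unit sphere $S$ and dual unit sphere $S_\star$. Put $n(x)=x/\tnorm{x}$ for
$x\neq0$ and $n(0)=0$. The Capra coupling, conjugate and biconjugate are
\[
\cc(x,y)=\ps{n(x)}{y}\;,\quad
f^{\cc}(y)=\sup_{x\in\RR^d}\big(\cc(x,y)-f(x)\big)\;,\quad
f^{\cc\cc'}(x)=\sup_{y\in\RR^d}\big(\cc(x,y)-f^{\cc}(y)\big)\;.
\]
All the functions that we conjugate satisfy $f=f\circ n$, so that $x$ may be
restricted to $S\cup\{0\}$. For the Euclidean source norm, the Cauchy-Schwarz
inequality gives the formula of \cite{CD19}
\begin{equation}
\delta_{\lev}^{\cc}(y)=\norm{y}_{(k)}:=\max_{|K|=k}\norm{y_K}\;.
\label{eq:topk}
\end{equation}

\subsection{Partial biconjugates}
\label{ssec:numbers}

\begin{definition}
The \emph{partial biconjugate} of $f$ along a set $Y\subset\RR^d$ is
\[
f^{[Y]}(x)=\sup_{y\in Y}\big(\cc(x,y)-f^{\cc}(y)\big)\;,\quad
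\forall x\in\RR^d\;.
\]
\end{definition}

We always have $f^{[Y]}\leq f^{\cc\cc'}\leq f$ on the whole of $\RR^d$. For
finite $Y$, the function $\lz^{[Y]}$ is continuous on $S$, whereas $\lz$ is not
(if $d\geq2$). A uniform estimate therefore requires a resolution $\tau>0$, and
we set
\[
\lt(x)=\big|\{j\mid |n(x)_j|\geq\tau\}\big|\;.
\]
Thus $\lt(x)\leq\lz(x)$, with equality for each given $x$ once $\tau$ is small.

\begin{definition}
We denote by $N(d,k,\tau,\eps)$ the least cardinality of a set $Y$ such that
\begin{equation}
\lz^{[Y]}(x)\geq\lt(x)-\eps\;,\quad\forall x\in\lev\;.
\label{eq:N}
\end{equation}
We denote by $M(d,k,\tau)$ the least cardinality of a set $Y$ such that
\begin{equation}
\dist\big(n(x),\lev\big)\geq\tau\ \Longrightarrow\
\delta_{\lev}^{[Y]}(x)>0\;,\quad\forall x\in\RR^d\;,
\label{eq:M}
\end{equation}
where the distance is that of the source norm.
\end{definition}

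For $k=d$, Condition \eqref{eq:N} reads $\lt-\eps\leq\lz^{[Y]}\leq\lz$ on
$\RR^d$. If it can be met for all small $\tau$ and $\eps$, the first identity in
\eqref{eq:source} follows. Next, $\delta_{\lev}^{\cc}$ is positively
homogeneous, so $\delta_{\lev}^{[Y]}(x)>0$ forces
$\delta_{\lev}^{\cc\cc'}(x)=+\infty$. As $\lev$ is closed, the second identity
follows if \eqref{eq:M} can be met for all small $\tau$.

\subsection{Bounds for general source norms}
\label{ssec:general}

Whenever the biconjugate identity holds, it holds with a rate. The last step of
the proof is Dudley's device \cite{Dudley} of discretizing points and normals
together.

\begin{proposition}
\label{pr:general}
Suppose that the source norm is such that $\lz^{\cc\cc'}=\lz$. Let
$\varphi:\{0,\dots,d\}\to\RR$ be nondecreasing, $\tau>0$ and $1\leq k\leq d$.
There is a constant $C$, depending on these data, such that for every
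$0<\eps\leq1$ some set $Y$ with $|Y|\leq C\eps^{-(k-1)/2}$ satisfies
\[
(\varphi\circ\lz)^{[Y]}\geq\varphi\circ\lt-\eps\quad\text{on }\lev\;.
\]
\end{proposition}

\begin{proof}
$\bullet$ We first bound the conjugate. On $S$, the function $\lz$ agrees with
a supremum of affine functions. On a segment contained in $S$, it is therefore
convex and lower semicontinuous, hence continuous, hence constant. So
$\lz(x)=\lz(z)$ whenever $x,z\in S$ and $\ps{x}{y}=\ps{z}{y}=1$ for some
$y\in S_\star$. It follows that $1-\ps{z}{y}>0$ on the set
\[
\big\{(x,y,z)\in S\times S_\star\times(S\cup\{0\})\ \big|\
\ps{x}{y}=1,\ \lz(z)\leq\lt(x)-1\big\}\;.
\]
This set is compact, since $\lz$ is lower semicontinuous and $\lt$ is upper
semicontinuous on $S$. Hence $1-\ps{z}{y}\geq g$ on it, for some $g>0$. Put
$\lambda=(\varphi(d)-\varphi(0))/g$. Separating the cases $\lz(z)\geq\lt(x)$
and $\lz(z)<\lt(x)$ in the supremum over $z$, we get
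\begin{equation}
(\varphi\circ\lz)^{\cc}(\lambda y)\leq\lambda-\varphi(\lt(x))
\quad\text{for }x\in S,\ y\in S_\star,\ \ps{x}{y}=1\;.
\label{eq:general}
\end{equation}

$\bullet$ We now discretize. Fix a set $K$ of size $k$ and $j\in\{0,\dots,k\}$.
For each $x\in S\cap\RR^K$ with $\lt(x)=j$, select $y\in S_\star$ with
$\ps{x}{y}=1$, and put $\nu=y_K/\norm{y_K}$. Then $x+\nu$ lies on the boundary
of the convex body of $\RR^K$ that is the sum of the source unit ball and the
Euclidean unit ball of $\RR^K$. This boundary is the image of a large sphere
under the projection onto the body, which is $1$-Lipschitz. For $0<\eta\leq1$,
it thus splits into $O(\eta^{-(k-1)})$ pieces of diameter at most $\eta$.

Keep one triple $(x',y',\nu')$ for each piece that is reached. If $x+\nu$ lies
in the same piece then, as $\ps{x'-x}{\nu}\leq0$,
\[
\frac{1-\ps{x}{y'}}{\norm{y'_K}}=\ps{x'-x}{\nu'}\leq\ps{x'-x}{\nu'-\nu}
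\leq\tfrac14\norm{x'+\nu'-x-\nu}^2\leq\eta^2\;.
\]
With $R=\max_{y\in S_\star}\norm{y}$, Inequality \eqref{eq:general} gives
$\ps{x}{\lambda y'}-(\varphi\circ\lz)^{\cc}(\lambda y')
\geq\varphi(j)-\lambda R\eta^2$.
Take $\eta^2=\eps/(1+\lambda R)$. Let $Y$ consist of the vectors $\lambda y'$,
for all $K$ and $j$, and of the vector $0$, which takes care of $x=0$.
\end{proof}

Sharp bounds must depend on the source norm, as the next result shows. Its
second part rests on the familiar capped $\ell_1$ minorant of $\lz$.

\begin{proposition}
\label{pr:best}
Let $\eps<1$. For any source norm such that $\lt$ takes the value $d$ in every
open orthant, we have $N(d,d,\tau,\eps)\geq2^d$. For the source norm with unit
ball $\{z\mid\sum_j(|z_j|-\tau)_+\leq1\}$, we have $N(d,d,\tau,0)\leq2^d+1$.
\end{proposition}

\begin{proof}
Suppose that $\ps{\cdot}{y}-\lz^{\cc}(y)$ exceeds $d-1$ at two points of $S$ in
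different open orthants. It then exceeds $d-1$ at a point $z$ between them that
has a zero component. As $\lz^{\cc}\geq0$, we have $\ps{z}{y}>0$, so
$\ps{n(z)}{y}\geq\ps{z}{y}>\lz^{\cc}(y)+\lz(z)$, which is impossible. Hence each
orthant needs its own dual vector.

For the second norm, $\norm{z}_1=1+\sum_j\min(|z_j|,\tau)$ on $S$. Thus
$\lz^{\cc}(s/\tau)\leq1/\tau$ for $s\in\{-1,1\}^d$. If $Y$ consists of $0$ and
of these vectors $s/\tau$, then $\lz^{[Y]}(0)=0$ and
$\lz^{[Y]}(x)\geq\sum_j\min(|x_j|/\tau,1)\geq\lt(x)$ for $x\in S$.
\end{proof}

\section{Optimal partial biconjugates related to the $l_0$ pseudonorm}
\label{sec:main}

We deal with the $l_0$ pseudonorm in \S\ref{ssec:function} and with its level
sets in \S\ref{ssec:level}. In the proofs, constants may change from line to
line. We write $v_l$ for the volume of the Euclidean unit ball of $\RR^l$. From
$v_l\leq(2\pi e/l)^{l/2}$ and $v_0=1$, we have
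\begin{equation}
v_l\leq C^kk^{-l/2}\;,\quad 0\leq l\leq k\;.
\label{eq:volume}
\end{equation}

Both lower bounds use the same test vectors. For $k\geq2$ and
$0<\sigma\leq1/(16\sqrt k)$, let $Z(\sigma)$ be the set of $\xi\in\RR^k$ with
\[
\norm{\xi}=1\;,\quad\xi_1>0\;,\quad
\xi_2,\dots,\xi_{k-1}\in\Big[\frac1{2\sqrt k},\frac1{\sqrt k}\Big]\;,\quad
m:=\xi_k\in\Big[\sigma,\frac1{8\sqrt k}\Big]\;.
\]
Then $\xi_1\geq1/\sqrt k$, so that
$\xi_1,\dots,\xi_{k-1}\geq1/(2\sqrt k)\geq4m$. The coordinates
$(\xi_2,\dots,\xi_k)$ range over a box, and $d\xi$ denotes Lebesgue measure in
these coordinates. Thus
\begin{equation}
\int_{Z(\sigma)}F(m)\,d\xi
=(2\sqrt k)^{-(k-2)}\int_\sigma^{1/(8\sqrt k)}F(m)\,dm\;.
\label{eq:integral}
\end{equation}
For $H\subset\{1,\dots,d\}$ of size $k-1$ and $i\notin H$, let
$u(H,i,\xi)\in\RR^d$ have components $\xi_1,\dots,\xi_{k-1}$ on $H$ (in
increasing order of the indices), $m$ at $i$, and $0$ elsewhere.

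\subsection{The $l_0$ pseudonorm}
\label{ssec:function}

Put $A_2(\sigma)=\log(1/\sigma)$, and $A_k(\sigma)=\sigma^{-(k-2)}$ for
$k\geq3$.

\begin{theorem}
\label{th:function}
Let the source norm be $\norm{\cdot}_p$ with $1<p<\infty$. Let $1/p+1/q=1$ and
$r=\max(p,q)$. There is a constant $C$, depending only on $p$, such that
\[
C^{-k}\ \leq\
\frac{N(d,k,\tau,\eps)}{\binom{d}{k-1}\,\eps^{-(k-1)/2}\,A_k(\tau^{p/2})}
\ \leq\ C^k
\]
whenever $2\leq k\leq d$, $0<\eps\leq1/(8r)$ and
$0<\tau^{p/2}\leq1/(16\sqrt k)$.
\end{theorem}

For $k=1$, the two vectors $\pm(1,\dots,1)$ suffice. Note that the binomial
coefficient is $\binom{d}{k-1}$, although there are $\binom dk$ supports: one
dual vector can serve $d-k+1$ supports at once.

\begin{proof}
Put $\sigma=\tau^{p/2}$. We work through the Mazur map
$x_j\mapsto\sign(x_j)|x_j|^{p/2}$, which sends $S$ onto the Euclidean sphere.
\medskip

\noindent$\bullet$ We construct a dual vector for each $x\in S\cap\lev$.

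Choose $K$ of size $k$ containing the support of $x$, and let $\xi\in\RR^K$ be
the image of $x$ by the Mazur map. Choose $b\in\{\sigma,2\sigma,4\sigma,\dots\}$
with
\[
b\leq\max\big(\sigma,\min_{j\in K}|\xi_j|\big)<2b\;.
\]
Then $b\leq1$. Put $\eta=b\sqrt{\eps/q}$. Lemma~\ref{le:grid} provides
$\alpha_K\in G_k(\eta,2b)$ that dominates $\xi$ and satisfies
$\norm{\alpha_K-\xi}\leq\eta$. Let $i\in K$ minimize $|\alpha_i|$, and extend
$\alpha_K$ to $\alpha\in\RR^d$ by $\alpha_j=\alpha_i$ for $j\notin K$. Define
\[
s=\max(\sigma,|\alpha_i|)\geq b\;,\qquad\lambda=q/s^2\;,\qquad
y_j=\lambda\sign(\alpha_j)|\alpha_j|^{2/q}\;.
\]
For $z\in S$, we have
\begin{align*}
\ps{z}{y}-\lz(z)
&=\frac\lambda p+\sum_{j:\,z_j\neq0}\Big(z_jy_j-\frac\lambda p|z_j|^p-1\Big)
\tag{as $\norm{z}_p=1$}\\
&\leq\frac\lambda p+\sum_{j=1}^d\Big(\frac{\alpha_j^2}{s^2}-1\Big)_+
\tag{by Young's inequality}\\
&=\frac\lambda p+\sum_{j\in K}\Big(\frac{\alpha_j^2}{s^2}-1\Big)_+\;.
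\tag{as $|\alpha_j|\leq s$ for $j\notin K$}
\end{align*}
The last expression is nonnegative, so it also covers $z=0$ and bounds
$\lz^{\cc}(y)$. On the other hand, Lemma~\ref{le:young} gives
\[
\ps{x}{y}=\lambda\sum_{j\in K}|\xi_j|^{2/p}|\alpha_j|^{2/q}
\geq\frac\lambda p+\sum_{j\in K}\frac{\alpha_j^2}{s^2}-\lambda\eta^2\;,
\]
where $\lambda\eta^2\leq\eps$. If $|x_j|\geq\tau$, then
$|\alpha_j|\geq|\xi_j|\geq\sigma$ and $|\alpha_j|\geq|\alpha_i|$, so that
$|\alpha_j|\geq s$. Therefore
\[
\ps{x}{y}-\lz^{\cc}(y)\geq\sum_{j\in K}\min\big(1,\alpha_j^2/s^2\big)-\eps
\geq\lt(x)-\eps\;.
\]

\noindent$\bullet$ We deduce the upper bound.

The vector $y$ is determined by the set $H=K\setminus\{i\}$ and by the
$k$-tuple of values $((\alpha_h)_{h\in H},\alpha_i)$, which belongs to
$G_k(\eta,2b)$. The index $i$ itself is not needed. Adding $y=0$ for $x=0$, we
get from Lemma~\ref{le:grid}
\[
N(d,k,\tau,\eps)\leq1+\binom d{k-1}\sum_b C^k\,b\,
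\big(b\sqrt{\eps/q}\big)^{-(k-1)}
\leq C^k\binom d{k-1}\eps^{-(k-1)/2}A_k(\sigma)\;,
\]
the sum being over $b=2^l\sigma\leq1$ with $l\geq0$.
\medskip

\noindent$\bullet$ We locate the test vectors that one dual vector can serve.

Let $Y$ be a finite set satisfying \eqref{eq:N}. For $\xi\in Z(\sigma)$ and
$u=u(H,i,\xi)$, define $x\in S$ by $x_j=u_j^{2/p}$. Then $\lt(x)=\lz(x)=k$. So
some $y\in Y$ \emph{serves} $u$, in the sense that
$\ps{x}{y}-\lz^{\cc}(y)\geq k-\eps$. Replacing the components of $y$ by their
moduli preserves $\lz^{\cc}(y)$ and does not decrease $\ps{x}{y}$. We may thus
assume that the test vectors are served by nonnegative vectors.

Suppose that $y$ serves $u$. Put $K=H\cup\{i\}$ and $\lambda=\norm{y_K}_q$. For
every nonempty $J\subset\{1,\dots,d\}$, we have
$\lz^{\cc}(y)\geq\norm{y_J}_q-|J|$, whence
\begin{equation}
\lambda\geq\ps{x}{y}\geq\norm{y_J}_q+k-|J|-\eps\;.
\label{eq:serve}
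\end{equation}
The choice $J=H$ shows that $\lambda>0$. Set $\alpha_j=(y_j/\lambda)^{q/2}$ for
all $j$, so that $\norm{\alpha_K}=1$. Since
$\norm{y_H}_q=\lambda(1-\alpha_i^2)^{1/q}\geq\lambda(1-\alpha_i^2)$, the same
choice gives
\begin{equation}
\lambda\alpha_i^2\geq1-\eps\geq1/2\;.
\label{eq:slope}
\end{equation}
By Lemma~\ref{le:young}, $\ps{x}{y}\leq\lambda(1-\norm{u-\alpha_K}^2/r)$. So
\eqref{eq:serve} with $J=K$ gives $\lambda\norm{u-\alpha_K}^2\leq r\eps$. With
\eqref{eq:slope}, we obtain
\begin{equation}
\norm{u-\alpha_K}\leq\sqrt{2r\eps}\,\alpha_i\leq\alpha_i/2\;,
\quad\text{hence}\quad m\geq\alpha_i/2\;.
\label{eq:local}
\end{equation}
For $h\in H$, it follows that $\alpha_h\geq4m-\alpha_i/2\geq3\alpha_i/2$, so
$\alpha_h^2>2\alpha_i^2$. For $j\notin K$, we have $\alpha_j^2<2\alpha_i^2$.
Otherwise, \eqref{eq:serve} with $J=H\cup\{j\}$ and \eqref{eq:slope} would give
\[
\eps\geq\lambda\big((1+\alpha_i^2)^{1/q}-1\big)
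\geq\frac{\lambda\alpha_i^2}{2q}\geq\frac1{4q}\;,
\]
contrary to $\eps\leq1/(8r)$. Thus $y_h>y_j$ for all $h\in H$ and $j\notin H$,
and $y$ determines $H$.
\medskip

\noindent$\bullet$ We deduce the lower bound.

For each $H$, fix one index $i\notin H$, and give $Z(\sigma)$ the measure
$m^{-(k-1)}d\xi$. By \eqref{eq:integral}, its total mass is at least
$C^{-k}k^{-(k-2)/2}A_k(\sigma)$; for $k\geq3$, it suffices to integrate over
$[\sigma,2\sigma]$. The vector $\alpha$ depends only on $y$ and $K$. By
\eqref{eq:local} and \eqref{eq:volume}, the set of $\xi$ such that a given $y$
serves $u(H,i,\xi)$ has mass at most
\[
(\alpha_i/2)^{-(k-1)}\,v_{k-1}\big(\sqrt{2r\eps}\,\alpha_i\big)^{k-1}
\leq C^kk^{-(k-1)/2}\eps^{(k-1)/2}\;.
\]
So each $H$ requires at least $C^{-k}\eps^{-(k-1)/2}A_k(\sigma)$ dual vectors,
and different sets $H$ require different ones.
\end{proof}

In \cite{CD19}, the biconjugate identity yields a convex function that agrees
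with $\lz$ on the sphere. Here is the polyhedral counterpart.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:function}, there is a maximum $P$ of
at most $C^k\binom d{k-1}\eps^{-(k-1)/2}A_k(\tau^{p/2})$ affine functions such
that $P\leq\lz$ on $S\cup\{0\}$ and $P\geq\lt-\eps$ on $(S\cup\{0\})\cap\lev$.
This number of pieces is optimal up to the factor $C^{2k}$. Moreover,
$\lz(x)=\lceil P(x)\rceil$ for every $x\in S\cap\lev$ whose nonzero components
have modulus at least $\tau$.
\end{corollary}

\begin{proof}
An affine function $\ps{\cdot}{y}-c$ lies below $\lz$ on $S\cup\{0\}$ if and
only if $c\geq\lz^{\cc}(y)$. So the least number of pieces is
$N(d,k,\tau,\eps)$. The last claim holds because $\eps<1$.
\end{proof}

For instance, take $p=2$, $k=d$, $\eps=1/16$ and $\tau=1/(16\sqrt d)$. The
Euclidean norm then needs $d^{d/2}e^{O(d)}$ dual vectors, to be compared with
the $2^d+1$ that suffice for the norm of Proposition~\ref{pr:best}, which is
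tailored to $\tau$.

\subsection{The level sets of the $l_0$ pseudonorm}
\label{ssec:level}

Put
\[
B_1(\tau)=1\;,\quad B_2(\tau)=\tau^{-1/2}\;,\quad
B_3(\tau)=\tau^{-1}\log(1/\tau)\;,\quad
B_k(\tau)=\tau^{-(k-2)}\ \text{ for }k\geq4\;.
\]

\begin{theorem}
\label{th:level}
Let the source norm be Euclidean and $1\leq k<d$. There are an absolute
constant $C$ and a constant $c_k>0$, depending only on $k$, such that
\begin{subequations}
\begin{align}
M(d,k,\tau)&\leq C^k\binom dkB_k(\tau)&&\text{for }0<\tau\leq1/2\;,
\label{eq:Mupper}\\
M(d,k,\tau)&\geq c_k\binom dkB_k(\tau)&&\text{for }0<\tau\leq c_k/\sqrt{\log d}\;.
\label{eq:Mlower}
\end{align}
\end{subequations}
\end{theorem}

Condition \eqref{eq:M} concerns all vectors of $\RR^d$, including dense ones in
each of the $2^d$ orthants. Nevertheless, the bound \eqref{eq:Mupper} is
polynomial in $d$.

\begin{proof}
By \eqref{eq:topk}, Condition \eqref{eq:M} asks that every $x\neq0$ with
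$\dist(x,\lev)\geq\tau\norm{x}$ be \emph{separated} by some $y\in Y$, in the
sense that $\ps{x}{y}>\norm{x}\,\norm{y}_{(k)}$.
\medskip

\noindent$\bullet$ We construct a separating vector for each such $x$.

Let $K$ index $k$ components of $x$ of largest modulus, and put
\[
\Delta=\norm{x_{-K}}=\dist(x,\lev)>0\;,\qquad
\mu=\max\Big(\min_{j\in K}|x_j|,\frac{\Delta}{2\sqrt k}\Big)\;.
\]
Define $\xi\in\RR^K$ by $\xi_j=\sign(x_j)\max(|x_j|,\mu)$, so that
$\min_{j\in K}|\xi_j|=\mu$. Either $\xi=x_K$ or $k\mu^2=\Delta^2/4$. In both
cases,
\[
\norm{\xi-x_K}\leq\Delta/2\;,\qquad\Delta/2\leq\norm{\xi}\leq\norm{x}\;.
\]
We rescale $x$ so that $\norm{\xi}=1$. Then $\tau\leq\Delta\leq2$ and
$\mu\leq1$. Put $g=\sqrt{\Delta\max(\Delta,\mu)}$, which lies in $[\Delta,2]$.
Let $\eta$ be the power of $2$ with $g/8<\eta\leq g/4$, and set
$b_\eta=\min(1,64\eta^2/\tau)$. We have $\tau/8<\eta\leq1/2$ and
$\eta\leq b_\eta$. Since $\mu\leq g^2/\tau$, we also have $\mu\leq b_\eta$.

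If $k\geq2$, Lemma~\ref{le:grid} provides $\alpha\in G_k(\eta,b_\eta)$, seen as
a vector of $\RR^K$, that dominates $\xi$ and is within $\eta$ of it. If $k=1$,
take $\alpha=\xi$. In both cases, $\norm{\alpha-x_K}\leq3g/4$. Let $i\in K$
minimize $|\alpha_i|$, so that $|\alpha_i|\geq\mu$, and put $H=K\setminus\{i\}$.
Define $z\in\RR^{-H}$ by
\[
z_i=\sign(\alpha_i)\;,\qquad z_{-K}=\frac{x_{-K}}{\min(\Delta,\mu)}\;.
\]
Then $\norm{z}_\infty\leq1$ and
$\norm{z}^2=1+\max(1,\Delta^2/\mu^2)\leq5k$. Let $\Sigma$ be the set of sign
vectors of Lemma~\ref{le:signs} for the space $\RR^{-H}$, of dimension $d-k+1$.
Some $s\in\Sigma$ satisfies $\ps{s}{x_{-H}}\geq\ps{z}{x_{-H}}$. We set
\[
y=\alpha_H+|\alpha_i|\,s\;,\quad\text{so that}\quad
\norm{y}_{(k)}=\norm{\alpha}\;.
\]
This vector separates $x$, because
\begin{align*}
2\ps{x}{y}&\geq2\ps{x_K}{\alpha}+2g^2
\tag{as $\mu\Delta^2/\min(\Delta,\mu)=g^2$}\\
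&=\norm{x}^2-\Delta^2+\norm{\alpha}^2-\norm{\alpha-x_K}^2+2g^2\\
&>\norm{x}^2+\norm{\alpha}^2
\tag{as $\Delta\leq g$ and $\norm{\alpha-x_K}\leq3g/4$}\\
&\geq2\norm{x}\,\norm{y}_{(k)}\;.
\end{align*}

\noindent$\bullet$ We deduce \eqref{eq:Mupper}.

For $k=1$, we have $y=s$ and $|\Sigma|\leq Cd$. For $k\geq2$, the vector $y$ is
determined by $H$, by $s$ and by an element of some $G_k(\eta,b_\eta)$. As
$\binom d{k-1}(d-k+1)=k\binom dk$, Lemmas~\ref{le:grid} and~\ref{le:signs} give
\[
M(d,k,\tau)\leq C^k\binom dk\sum_\eta\min(1,\eta^2/\tau)\,\eta^{-(k-1)}\;,
\]
where $\eta$ ranges over the powers of $2$ with $\tau/8<\eta\leq1/2$. For
$k=2$, the terms decay geometrically on both sides of $\eta=\sqrt\tau$. For
$k=3$, there are $O(\log(1/\tau))$ terms, each at most $1/\tau$. For $k\geq4$,
the terms are at most $\eta^{-(k-3)}/\tau$, and these form a geometric
sequence. In every case, the sum is at most $C^kB_k(\tau)$.
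\medskip

\noindent$\bullet$ We show that many dual vectors must be nearly tight at each
test vector.

Let $Y$ be a finite set satisfying \eqref{eq:M}. We discard $0$ and normalize,
so that $\norm{y}_{(k)}=1$ on $Y$. By taking $c_k$ small, we may assume
$\tau\leq1/(32\sqrt k)$. Let $u\geq0$ be a unit vector with support
$K=H\cup\{i\}$ of size $k$, whose smallest nonzero component is
$u_i=m\geq2\tau$. For $y\in Y$, define $\rho\geq0$ and $t_y(u)$ by
\[
\rho^2=2-2\ps{u}{y}=\norm{u-y_K}^2+\big(1-\norm{y_K}^2\big)\;,\qquad
t_y(u)=\frac{\rho^2}{16\tau(m+2\rho)}\;.
\]
Both terms of $\rho^2$ are nonnegative, and the last fraction increases with
$\rho$. For $j\notin K$, the inequality $\norm{y_H}^2+y_j^2\leq1$ gives
$y_j^2\leq y_i^2+\rho^2$. Hence
\begin{equation}
\norm{u-y_K}\leq\rho\;,\qquad|y_j|\leq m+2\rho\;,\quad\forall j\notin H\;.
\label{eq:rho}
\end{equation}
We claim that
\begin{equation}
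\sum_{y\in Y}e^{-t_y(u)^2/2}>\frac{d-k}{16}\;.
\label{eq:many}
\end{equation}
If not, Lemma~\ref{le:slabs} and \eqref{eq:rho} provide a unit vector
$v\in\RR^{-K}$ with $|\ps{v}{y}|\leq4t_y(u)(m+2\rho)=\rho^2/(4\tau)$ for every
$y\in Y$. Put $x=u+2\tau v$. Then
$\ps{x}{y}\leq1-\rho^2/2+\rho^2/2\leq\norm{x}$, so no $y\in Y$ separates $x$.
Yet $m\geq2\tau$ gives $\dist(x,\lev)=2\tau\geq\tau\norm{x}$. This
contradiction proves \eqref{eq:many}.

For $k=1$, Inequality \eqref{eq:many} gives $|Y|>(d-1)/16$, hence
\eqref{eq:Mlower}. From now on, $k\geq2$.
\medskip

\noindent$\bullet$ We bound the contribution of one dual vector.

With $u=u(H,i,\xi)$, put
\[
J(y,H,i)=\int_{Z(2\tau)}e^{-t_y(u)^2/2}\,(\tau m)^{-(k-1)/2}\,d\xi\;.
\]
Below, $C_k$ depends only on $k$. First, we show that $J(y,H,i)\leq C_k$. Set
\[
m_0=\max(y_i,2\tau)\;,\quad w_0=\sqrt{\tau m_0}\;,\quad w=\sqrt{\tau m}\;,\quad
\theta=\norm{u-y_K}/w_0\;.
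\]
We have $|m-m_0|\leq\theta w_0\leq\rho$, $w_0\leq m_0$ and $w\geq\tau$. It
follows that
\[
t_y(u)\geq\frac{\theta^2}{16(1+3\theta)}\;,\qquad
|w_0-w|=\frac{\tau|m_0-m|}{w_0+w}\leq\tau\theta\leq\theta w\;.
\]
So the integrand is at most
\[
w_0^{-(k-1)}(1+\theta)^{k-1}\exp\Big(-\frac{\theta^4}{512(1+3\theta)^2}\Big)
\leq C_k\,w_0^{-(k-1)}e^{-\theta}\;.
\]
Here $w_0$ does not depend on $\xi$, and $\theta w_0$ is at least the distance
from $(\xi_2,\dots,\xi_k)$ to a fixed point of $\RR^{k-1}$. Hence
$J(y,H,i)\leq C_k\int_{\RR^{k-1}}e^{-\norm{\zeta}}d\zeta$, as required.

Second, we show that only one set $H$ matters. Put $\rho_0=1/(16\sqrt k)$, so
that $m\leq2\rho_0$ and $u_h\geq8\rho_0$ for $h\in H$. Suppose that
$\rho\leq\rho_0$ at some $u(H,i,\xi)$. By \eqref{eq:rho}, $|y_h|\geq7\rho_0$ for
$h\in H$ and $|y_j|\leq4\rho_0$ for $j\notin H$. For a given $y$, this can
happen for at most one set $H$. For every other $H$, we have
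$t_y(u)\geq\rho_0/(64\tau)$ throughout, so that
$J(y,H,i)\leq\tau^{-(k-1)}e^{-a/\tau^2}$ with $a=2^{-21}/k$. There are
$k\binom dk\leq d^k$ pairs $(H,i)$. If $c_k$ is small enough, then
$\tau\leq c_k/\sqrt{\log d}$ implies $d^k\tau^{-(k-1)}e^{-a/\tau^2}\leq1$.
Altogether,
\begin{equation}
\sum_{(H,i)}J(y,H,i)\leq C_k(d-k+1)+1\;,\quad\forall y\in Y\;.
\label{eq:one}
\end{equation}

\noindent$\bullet$ We deduce \eqref{eq:Mlower}.

Multiply \eqref{eq:many} by $(\tau m)^{-(k-1)/2}$, integrate over $Z(2\tau)$ and
sum over $(H,i)$. By \eqref{eq:one} and \eqref{eq:integral},
\[
|Y|\big(C_k(d-k+1)+1\big)\geq\frac{d-k}{16}\,k\binom dk(2\sqrt k)^{-(k-2)}
\int_{2\tau}^{1/(8\sqrt k)}(\tau m)^{-(k-1)/2}\,dm\;.
\]
The last integral is at least a positive multiple, depending only on $k$, of
$B_k(\tau)$. For $k=2$ and $k=3$, this is a direct computation. For $k\geq4$,
it suffices to integrate over $[2\tau,4\tau]$. As $d-k\geq1$,
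Inequality \eqref{eq:Mlower} follows.
\end{proof}

Polynomial growth in $d$ is lost as soon as $p$ drops below $2$.

\begin{proposition}
Let the source norm be $\norm{\cdot}_p$ with $1<p<2$. If $1\leq k\leq d/2$ and
$0<\tau\leq1/2$, then $M(d,k,\tau)\geq\exp(d^{2/p-1}/2)$.
\end{proposition}

\begin{proof}
Every $s\in\{-1,1\}^d$ satisfies $\dist(n(s),\lev)=(1-k/d)^{1/p}\geq\tau$. As
$\delta_{\lev}^{\cc}\geq\norm{\cdot}_\infty$, Condition \eqref{eq:M} requires a
vector $y\in Y$ with $\ps{s}{y}>d^{1/p}\norm{y}_\infty$. By Hoeffding's
inequality, a given $y$ achieves this for a fraction at most
$\exp(-d^{2/p-1}/2)$ of the sign vectors.
\end{proof}

\section{Conclusion}

We have turned the two Capra-biconjugate identities of \cite{CD19} into uniform
estimates that use finitely many dual vectors. For the $l_0$ pseudonorm and the
$\ell_p$ source norms, $1<p<\infty$, the number of dual vectors is determined in
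all four parameters $d$, $k$, $\tau$ and $\eps$, up to a factor exponential in
$k$. For the level sets and the Euclidean norm, it is determined up to a factor
depending on $k$, when $\tau\leq c_k/\sqrt{\log d}$. We do not claim that
\eqref{eq:Mupper} is sharp for larger $\tau$.

The lower bounds hold however the dual vectors are chosen. In particular, they
apply to any cutting plane method that aims at a model of the $l_0$ pseudonorm,
or of a sparsity constraint, that is uniformly accurate in the sense of
\eqref{eq:N} or \eqref{eq:M}.

\appendix
\section{Appendix}
\label{sec:appendix}

In this Appendix, $C$ denotes absolute constants.

\subsection{Background on Young's inequality}

The following refinement is known (see \cite{Aldaz,KM}); we include its short
proof.

\begin{lemma}
\label{le:young}
Let $1<p<\infty$, $1/p+1/q=1$ and $r=\max(p,q)$. For $a,b\geq0$,
\[
\frac{(a-b)^2}{r}\leq D(a,b):=\frac{a^2}p+\frac{b^2}q-a^{2/p}b^{2/q}
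\leq(a-b)^2\;.
\]
\end{lemma}

\begin{proof}
By symmetry, we assume $p\geq2$. The first inequality then reads
$\frac2p\,ab+(1-\frac2p)b^2\geq a^{2/p}b^{2/q}$, which compares a weighted
arithmetic mean with the geometric one. It holds for all pairs, so
$D(b,a)\geq0$ too. Therefore
$D(a,b)\leq D(a,b)+D(b,a)=a^2+b^2-a^{2/p}b^{2/q}-a^{2/q}b^{2/p}\leq(a-b)^2$.
\end{proof}

\subsection{Properties of grids near the sphere}

We say that $\alpha$ \emph{dominates} $\xi$ if $\alpha_j\xi_j\geq0$ and
$|\alpha_j|\geq|\xi_j|$ for all $j$.

\begin{lemma}
\label{le:grid}
Let $k\geq2$, $0<\eta\leq1$ and $b\geq\eta$. There is a permutation invariant
set $G_k(\eta,b)\subset\RR^k$, with at most $C^kb\,\eta^{-(k-1)}$ elements, such
that every $\xi$ with $\norm{\xi}=1$ and $\min_j|\xi_j|\leq b$ is dominated by
some $\alpha\in G_k(\eta,b)$ with $\norm{\alpha-\xi}\leq\eta$.
\end{lemma}

\begin{proof}
Put $h=\eta/\sqrt k$ and
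\[
G_k(\eta,b)=\big\{\alpha\in h\mathbb Z^k\ \big|\
1\leq\norm{\alpha}\leq1+\eta,\ \min_j|\alpha_j|\leq2b\big\}\;.
\]
Rounding each component of $\xi$ away from zero gives a suitable $\alpha$.

To count the elements, choose distinct indices $i$ and $j$ of smallest and
largest modulus, in at most $k^2$ ways. There are at most
$4b/h+1\leq5b\sqrt k/\eta$ values for $\alpha_i$. The components other than $i$
and $j$ form a grid point of norm at most $2$ in $\RR^{k-2}$. By comparing
volumes and using \eqref{eq:volume}, there are at most
$v_{k-2}(3/h)^{k-2}\leq C^k\eta^{-(k-2)}$ such points. Once these are fixed,
$\alpha_j^2$ lies in an interval of length at most $3\eta$, and
$|\alpha_j|\geq1/\sqrt k$. So $|\alpha_j|$ lies in an interval of length
$3\eta\sqrt k/2=3kh/2$, which leaves at most $3k+2$ values for $\alpha_j$.
\end{proof}

\subsection{Properties of sign vectors and slabs}

The next lemma is a variant of known results on the convex hull of random sign
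vectors \cite{GH,LPRT,Mendelson}, and the tail estimate in its proof is of the
kind found in \cite{MS}. We give a proof because we cannot afford a
multiplicative constant in the conclusion.

We use the $\eps$-net theorem, which goes back to Haussler and Welzl, in the
following form \cite[Chap.~10]{Matousek}. For any probability on a finite
subset of $\RR^l$ and any $R\geq2$, there are at most $ClR\log R$ points of that
subset such that every closed half-space of probability at least $1/R$ contains
one of them.

\begin{lemma}
\label{le:signs}
For integers $l,k\geq1$, let
$Q=\{z\in\RR^l\mid\norm{z}_\infty\leq1,\ \norm{z}^2\leq5k\}$. There is a set
$\Sigma\subset\{-1,1\}^l$ with $|\Sigma|\leq C^kl$ such that
\[
\max_{s\in\Sigma}\ps{s}{w}\geq\max_{z\in Q}\ps{z}{w}\;,\quad
\forall w\in\RR^l\;.
\]
\end{lemma}

\begin{proof}
Fix $w\neq0$ and a maximizer $z\in Q$. As $Q$ is invariant under sign changes,
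$z_jw_j\geq0$ for all $j$. Put $z'_j=\sign(z_j)$ if $|z_j|>1/2$, and $z'_j=z_j$
otherwise. Then $\ps{z'}{w}\geq\ps{z}{w}$ and $\norm{z'}^2\leq20k$.

Let $\PP$ be the uniform probability on $\{-1,1\}^l$, and let $\PP'$ have
density $\prod_j(1+z'_js_j)$ with respect to $\PP$. Under $\PP'$, the $s_j$ are
independent with means $z'_j$. Each one is either constant or has kurtosis
$(1+3z_j^2)/(1-z_j^2)\leq3$. So $X=\ps{s-z'}{w}$ is centered and
$\EE'X^4\leq3(\EE'X^2)^2$. The H\"older and Cauchy-Schwarz inequalities give
\[
\big(\EE'X^2/3\big)^{1/2}\leq\EE'|X|=2\,\EE'X_+
\leq2\big(\EE'X^2\big)^{1/2}\,\PP'(X\geq0)^{1/2}\;.
\]
Hence $\PP'(X\geq0)\geq1/12$, which is also true if $X=0$ almost surely. For the
half-space $A=\{s\mid\ps{s}{w}\geq\ps{z}{w}\}$, the Cauchy-Schwarz inequality
now yields
\[
1/144\leq\PP'(A)^2\leq\PP(A)\prod_j\big(1+(z'_j)^2\big)\leq\PP(A)\,e^{20k}\;.
\]
We conclude by the $\eps$-net theorem with $R=144\,e^{20k}$.
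\end{proof}

The last lemma follows Gluskin's Gaussian method \cite{Gluskin}; its hypothesis
has the form used in the partial coloring lemma of Lovett and Meka \cite{LM}.
We use \v{S}id\'ak's inequality \cite{Sidak}: for a centered Gaussian vector
$(X_j)$ and numbers $a_j\geq0$, one has
$\PP(|X_j|\leq a_j,\ \forall j)\geq\prod_j\PP(|X_j|\leq a_j)$.

\begin{lemma}
\label{le:slabs}
Let $l\geq1$. Consider finitely many vectors $w_j\in\RR^l$ and numbers
$t_j\geq0$ with $\sum_je^{-t_j^2/2}\leq l/16$. There is a vector $v$ with
$\norm{v}=1$ and $|\ps{v}{w_j}|\leq4t_j\norm{w_j}_\infty$ for all $j$.
\end{lemma}

\begin{proof}
At most $e^2l/16\leq l/2$ indices have $t_j\leq2$. Let $E$ be the orthogonal
complement of the corresponding vectors $w_j$, so that $\dim E\geq l/2$. Let
$\gamma$ be a standard Gaussian vector in $E$. The inequality
\[
|\ps{\gamma}{w_j}|\leq t_j\sqrt l\,\norm{w_j}_\infty
\]
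always holds if $t_j\leq2$. For $t_j>2$, it fails with probability at most
$e^{-t_j^2/2}\leq1/2$. By \v{S}id\'ak's inequality and $1-a\geq e^{-2a}$ on
$[0,1/2]$, it holds for all $j$ with probability at least $e^{-l/8}$. On the
other hand,
\[
\PP\big(\norm{\gamma}^2\leq l/16\big)\leq e^{l/32}\,\EE e^{-\norm{\gamma}^2/2}
\leq e^{l/32}\,2^{-l/4}<e^{-l/8}\;.
\]
So some $\gamma$ satisfies all the inequalities and has
$\norm{\gamma}>\sqrt l/4$. Take $v=\gamma/\norm{\gamma}$.
\end{proof}

\end{document}
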